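# On Exact Selection of Minimally Unsatisfiable Subformulae by Induction on Unit Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruni showed that, under an integrality condition, minimally unsatisfiable subformulae (MUS) of a CNF formula can be read from the vertices of a polyhedron. His proof goes through Farkas' lemma and the theorem of Gleeson and Ryan. We give a short, self-contained proof that uses neither. A single induction on unit clauses builds a MUS together with a point of the polyhedron, and every vertex is one of the points so built. Hence the support of every vertex is exactly a MUS, with no condition on the formula. When the integrality condition holds for all subformulae, vertices and MUS are in one-to-one correspondence.

**Keywords:** Linear relaxation, MUS selection, Unit propagation

## 1. Introduction

A propositional formula $\mathcal F$ in *conjunctive normal form* (CNF) has the shape $C_1\wedge\dots\wedge C_m$. Each *clause* $C_j$ is a disjunction of *literals*, that is, of variables $\alpha_1,\dots,\alpha_n$ or their negations. When no truth assignment satisfies $\mathcal F$, one often wants to know which clauses are responsible. A *minimally unsatisfiable subformula* (MUS) answers this question.

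The analogous object for linear inequalities is an *irreducible infeasible subsystem*. Such subsystems are the supports of the vertices of the alternative polyhedron of Farkas' lemma (Gleeson and Ryan, 1990). The main theorem of (Bruni, 2005, Theorem 4) carries this over to formulae whose linear relaxation has the *integral-point property*. It states that the alternative polyhedron is empty exactly when the formula is satisfiable, and that otherwise the MUS are given by the clauses in the supports of its vertices.

The original proof has four layers: Farkas' lemma, the Gleeson–Ryan theorem, an intermediate theorem saying that each support *contains* a MUS, and an argument for minimality. The last layer is delicate. The Gleeson–Ryan theorem concerns only those bounds $0\le x_i\le 1$ which lie in the support, while the integral-point property concerns the system with all its bounds. We know of no other proof in the literature.

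The proof given here consists of one induction and two perturbations of a vector, and it invokes no outside result. Its ingredients have earlier sources.

- The relaxation is infeasible exactly when unit resolution refutes the formula (Blair et al., 1986). Our use of the point $(\frac12,\dots,\frac12)$ comes from this result.
- For Horn formulae, dual multipliers count the uses of each clause in a refutation (Jeroslow and Wang, 1989; see also Chandru and Hooker, 1999). Certificates of infeasibility are recovered from a propagation history in (Dlask and Werner, 2024).
- Minimally unsatisfiable formulae with unit refutations go back to (Henschen and Wos, 1974). The behaviour of minimal unsatisfiability under elimination of a unit clause is described in (Kullmann and Zhao, 2012, Sect. 3).
- The two perturbations are the standard link between vertices and minimal supports, which also underlies (Gleeson and Ryan, 1990).

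Our contribution is to carry the multipliers and the minimality through the same induction, and to observe that this accounts for every vertex. The bounds then never enter a support, and minimality requires no integrality assumption.

After the definitions (Sect. 2 and 3), we prove the theorem (Sect. 4). We then discuss the role of its hypothesis and the classes of formulae that satisfy it (Sect. 5).

## 2. Minimally Unsatisfiable Subformulae

We treat a clause as a set of literals on distinct variables. A *unit* clause has one literal. The *empty* clause has none, and is false under every assignment. Clauses are distinguished by their indices, so two of them may have the same literals. A *subformula* is identified with its set of indices, and the subformula with no clauses is satisfiable.

**Definition 1.** A *MUS* of $\mathcal F$ is an unsatisfiable subformula $\mathcal M\subseteq\{1,\dots,m\}$ all of whose proper subsets are satisfiable.

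## 3. The Linear Relaxation

Encode *True* by 1 and *False* by 0. A literal $\lambda$ becomes an affine function on $\mathbb R^n$, namely $x_i$ for $\alpha_i$ and $1-x_i$ for $\neg\alpha_i$. Its negation is $\bar\lambda=1-\lambda$. Put $h=m+2n$ and

$$f_j=\sum_{\lambda\in C_j}\lambda-1\quad(1\le j\le m),\qquad f_{m+i}=1-x_i,\quad f_{m+n+i}=x_i\quad(1\le i\le n).$$

The *linear relaxation* of $\mathcal F$ is the system

$$f_j(x)\ge 0\quad(1\le j\le h),\qquad x\in\mathbb R^n. \tag{1}$$

Its first $m$ inequalities are called *clausal*, and the others are the *box constraints*. Its integral solutions are exactly the satisfying assignments of $\mathcal F$. The relaxation of a subformula keeps the clausal inequalities of that subformula and all the box constraints.

Define $A$ and $b$ by $(f_1(x),\dots,f_h(x))^T=b-Ax$. The *alternative polyhedron* is

$$P=\{\,y\in\mathbb R^h:\ y\ge\mathbf 0,\ \ y^TA=\mathbf 0,\ \ y^Tb\le-1\,\}. \tag{2}$$

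Systems (1) and (2) are systems (7) and (8) of (Bruni, 2005). Since $\sum_j y_jf_j(x)=y^Tb-y^TAx$, a vector $y\ge\mathbf 0$ belongs to $P$ exactly when $\sum_j y_jf_j$ is a constant function with value at most $-1$. That value is then $y^Tb$.

The *support* of $y$ is the set of indices $j$ with $y_j\ne0$. We write $\mathcal F_y$ for the subformula formed by the clausal indices in the support.

**LEMMA 1.** *If $y\in P$, the relaxation of $\mathcal F_y$ is infeasible. In particular, $\mathcal F_y$ is unsatisfiable.*

*Proof.* A solution $x$ would give $0\le\sum_j y_jf_j(x)\le-1$. ∎

## 4. Propositional Formulae: the General Case

The following lemma holds for every CNF formula.

**LEMMA 2.** *If the relaxation of $\mathcal F$ is infeasible, there are a MUS $\mathcal M$ of $\mathcal F$ and positive integers $y_j$, $j\in\mathcal M$, such that*

$$\sum_{j\in\mathcal M}y_jf_j=-1\quad\text{identically on }\mathbb R^n. \tag{3}$$

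*Thus, completed with zeroes, $y$ is a point of $P$ with support $\mathcal M$ and $y^Tb=-1$.*

*Proof.* We use induction on $n$. Some clause $C_u$ has fewer than two literals, since otherwise $(\frac12,\dots,\frac12)$ would solve (1). If $C_u$ is empty, as it must be when $n=0$, take $\mathcal M=\{u\}$ and $y_u=1$.

Otherwise $C_u=\{\lambda\}$. Delete the clauses containing $\lambda$, and erase $\bar\lambda$ from the others. This leaves a formula $\mathcal F'$ on $n-1$ variables, with clauses $C'_j$ and functions $f'_j$. Its relaxation is infeasible, because a solution would extend to a solution of (1) by setting $\lambda=1$. By induction, $\mathcal F'$ has a MUS $\mathcal M'$ and positive integers $y_j$ with $\sum_{j\in\mathcal M'}y_jf'_j=-1$.

Let $T=\{j\in\mathcal M':\bar\lambda\in C_j\}$. If $T$ is empty, the clauses of $\mathcal M'$ are the same in $\mathcal F$ as in $\mathcal F'$, and we are done. If not, put

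$$\mathcal M=\mathcal M'\cup\{u\},\qquad y_u=\sum_{j\in T}y_j>0 .$$

We have $f_j=f'_j+\bar\lambda$ for $j\in T$, $f_j=f'_j$ for $j\in\mathcal M'\setminus T$, and $f_u=\lambda-1=-\bar\lambda$. The terms in $\bar\lambda$ cancel, which gives (3). By Lemma 1, $\mathcal M$ is unsatisfiable.

It remains to satisfy $\mathcal M$ with any one clause removed. We use the fact that proper subsets of $\mathcal M'$ are satisfiable in $\mathcal F'$.

- If $j\in\mathcal M'$ is removed, satisfy $\mathcal M'\setminus\{j\}$ in $\mathcal F'$ and set $\lambda=1$, which satisfies $C_u$.
- If $u$ is removed, satisfy $\mathcal M'\setminus T$ in $\mathcal F'$ and set $\lambda=0$, which satisfies the clauses of $T$. ∎

We can now introduce the hypothesis and prove the theorem.

**Definition 2.** A formula has the *integral-point (IP) property* if its relaxation is infeasible or has an integral solution.

**THEOREM 1.** *Let $\mathcal F$ be a CNF formula.*

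*(i) If $P$ is non-empty, $\mathcal F$ is unsatisfiable. If $P$ is empty and $\mathcal F$ has the IP property, $\mathcal F$ is satisfiable.*

*(ii) The support of every vertex of $P$ contains no box constraint and is a MUS of $\mathcal F$. Distinct vertices give distinct MUS.*

*(iii) A MUS of $\mathcal F$ is the support of a vertex of $P$ if and only if that MUS has the IP property.*

*In particular, if all subformulae of $\mathcal F$ have the IP property, then $v\mapsto\mathcal F_v$ is a bijection from the vertices of $P$ onto the MUS of $\mathcal F$.*

*Proof.* (i) The first claim follows from Lemma 1. If $P$ is empty, then (1) is feasible by Lemma 2, and the IP property gives a satisfying assignment.

(ii) Let $v$ be a vertex. By Lemma 1 we may apply Lemma 2 to $\mathcal F_v$. We obtain $y\in P$, with $y^Tb=-1$, whose support is a MUS contained in $\mathcal F_v$. Since $y$ vanishes wherever $v$ does, the vector

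$$z=v+\varepsilon(v-y)$$

is non-negative for small $\varepsilon>0$. Moreover, $z^TA=\mathbf 0$ and $z^Tb=v^Tb+\varepsilon(v^Tb+1)\le-1$, so $z\in P$. Now $v=(z+\varepsilon y)/(1+\varepsilon)$ is a vertex, and therefore $v=y$. As $y$ was chosen using only $\mathcal F_v$, this subformula determines $v$.

(iii) A MUS $\mathcal M$ has the IP property exactly when its relaxation is infeasible, so Lemma 1 gives necessity. Conversely, Lemma 2 applied to $\mathcal M$ gives $y\in P$, with $y^Tb=-1$, whose support is a MUS contained in $\mathcal M$, hence $\mathcal M$ itself.

If $y$ is not a vertex, then $y\pm d\in P$ for some $d\ne\mathbf 0$. This forces $d^TA=\mathbf 0$, $d^Tb=0$, and $d_j=0$ outside $\mathcal M$. Changing its sign if needed, we may assume that $d$ has a negative component. For the largest $t$ with $y+td\ge\mathbf 0$, the point $y+td$ lies in $P$ and its support is a proper subset of $\mathcal M$. That subset is unsatisfiable by Lemma 1, a contradiction. ∎

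**Example.** The first example in (Bruni, 2005) has the clauses

$$C_1=(\alpha_1\vee\alpha_2),\quad C_2=(\neg\alpha_1\vee\alpha_2),\quad C_3=(\neg\alpha_2),\quad C_4=(\alpha_1\vee\neg\alpha_2).$$

Eliminating $C_3$ deletes $C_4$, and reduces $C_1$ and $C_2$ to $(\alpha_1)$ and $(\neg\alpha_1)$. Eliminating $(\alpha_1)$ then makes $C_2$ empty. Going back up the induction gives $y_2=1$, then $y_1=1$, then $y_3=y_1+y_2=2$. Indeed,

$$(x_1+x_2-1)+(x_2-x_1)+2(-x_2)=-1 .$$

We recover the vertex $(1,1,2,0,0,0,0,0)$ and the MUS $\{C_1,C_2,C_3\}$.

## 5. Special Classes of Propositional Formulae

In (Bruni, 2005) the IP property is defined for a class of polyhedra. The proof there applies it to subformulae, although the statement does not mention them. With this reading of the hypothesis, Theorem 1 contains the whole of Bruni's theorem.

If the property is assumed for $\mathcal F$ alone, parts (i) and (ii) still give every assertion except one, namely that *all* MUS arise from vertices. That assertion is false under the weaker reading, as the next example shows.

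**Example.** Let $\mathcal F$ consist of the four clauses of length two on $\alpha_1,\alpha_2$, together with $(\alpha_3)$ and $(\neg\alpha_3)$. Its relaxation is infeasible, so $\mathcal F$ has the IP property. The first four clauses form a MUS whose relaxation is solved by $(\frac12,\frac12,\frac12)$. By Lemma 1, no point of $P$ gives this MUS.

Such a case cannot occur in the classes to which Bruni applies his theorem. An *extended Horn* formula, and in particular a Horn or renamable Horn formula, is satisfiable whenever its relaxation is feasible (Chandru and Hooker, 1991). The relaxation of a *balanced* formula has only integral vertices (Conforti and Cornuéjols, 1995). Both classes are closed under deletion of clauses, so the bijection of Theorem 1 holds for them.

The proof also describes the vertices for an arbitrary formula. Each is produced by Lemma 2, and so is integral. The construction starts from one clause and no variables, and adds one new variable whenever it adds a clause. Hence a MUS given by a vertex has exactly one more clause than it has variables, as is known for minimally unsatisfiable formulae with unit refutations (see Kullmann and Zhao, 2012, Sect. 3.3). This explains why $m=n+1$ for every MUS in Table II of (Bruni, 2005).

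## 6. Conclusions

Bruni's theorem follows from an induction on unit clauses, without linear programming duality or the theory of irreducible infeasible subsystems. Every vertex of the alternative polyhedron selects exactly a MUS, whatever the formula. The integral-point property is needed only for completeness. Assumed for the formula, it ensures that an empty polyhedron means satisfiability. Assumed for the subformulae, it ensures that no MUS is missed.
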